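# Verifying Strategic Properties on All Perfect-Information Sub-models at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrando and Malvone approximate ATL\* model checking under imperfect information and perfect recall by examining the perfect-information sub-models of a model one at a time. We ask what can be decided from all of them together. We give a sound 2EXPTIME procedure that follows each play for as long as it fits in some such sub-model. It returns every verdict of the one-at-a-time procedure, with deleted states treated as unknown. It is complete on *covered* models, where every play lies in some perfect-information sub-model. On covered models, ATL\* model checking is 2EXPTIME-complete, even for a fixed formula. ATL model checking is complete for alternating exponential time with polynomially many alternations, and checking one safety objective is NEXPTIME-complete. If a play may change sub-model just once, a fixed safety formula becomes undecidable.

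## 1 Introduction

The logics ATL and ATL\* describe what coalitions of agents can enforce [2]. When agents observe states partially and remember their observations, model checking is undecidable [3]. Ferrando and Malvone [1] obtain partial answers by deleting states until no two remaining states look alike. Each way of doing so gives a perfect-information sub-model, which they test separately.

Suppose that every play lies in one of these sub-models, as happens in the rover example of [1]. We call such a model *covered*. The sub-models then jointly contain all the behaviours of the system. Yet none of them need give a verdict, because the agents do not know which one they are in. Is verification decidable in this case? More generally, can the sub-models be used all at once?

We answer both questions positively. Our procedure runs on arbitrary models within the 2EXPTIME bound of [1], subsumes the procedure given there as recalled in Section 2.3, and is exact on covered models. We also determine the complexity of that case. Below, AEXP(poly) is alternating exponential time with polynomially many alternations.

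| Specification | Covered models | Plays may change sub-model once |
|---|---|---|
| $\langle\!\langle\Gamma\rangle\!\rangle G\,q$, with $q$ an atom | NEXPTIME-complete | undecidable |
| ATL | AEXP(poly)-complete | undecidable |
| ATL\* | 2EXPTIME-complete | undecidable |

The upper bounds allow any number of agents. Every lower bound uses a fixed formula, a coalition of two agents and one opponent.

There are two main ideas. First, in a covered model the agents may never learn the state, but they have common knowledge of *which positions of the play carry equal states*. Second, reaching a goal may take exponentially many rounds, but polynomially many rounds determine the winner if the opponent may discard possibilities and demand further progress.

**Structure of the work.** Section 2 fixes definitions and Section 3 gives an example. Section 4 develops the procedure. Section 5 establishes the complexity on covered models, and Section 6 treats plays that change sub-model.

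**Related work.** Decidability is known under hierarchical information [4, 5], under recurring common knowledge of the state [6], and for broadcast or public actions [7, 8]. It also holds for the A-cast systems of [9], where the relevant ATL fragment is 2EXPTIME-complete. Being covered does not order the agents, make their actions visible, or require that the state ever become common knowledge. Multi-topology games [12] give covered arenas in which all agents have the same observations. Other approximations appear in [13, 14]; we do not claim to subsume them.

The closest techniques are the reduction of private information to a finite initial datum [7–9] and the use of a coordinator who acts on common information [10, 11]. Our Lemma 1 identifies the common information in the present setting. Given that lemma, decidability for observable objectives on covered models could also be obtained from [10]. Our ATL upper bound modifies first-cycle games [15]. The lower bounds use private-question games [16], the counter encoding of [23], and consensus games [18]. To our knowledge, the covered class and its complexity have not been studied.

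## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a sequence $v$, its $j$-th element is $v_j$ and its prefix of length $j$ is $v_{\le j}$.

### 2.1 Model

An *iCGS* is a finite structure
$$M=\langle Ag,AP,S,s_I,\{Act_i\},\{\sim_i\},d,\delta,V\rangle .$$
Each $\sim_i$ is an equivalence relation on the states $S$. The nonempty set $d(i,s)\subseteq Act_i$ of enabled actions depends only on the $\sim_i$-class of $s$. The function $\delta$ maps a state and an enabled joint action to a state, and $V:S\to2^{AP}$ gives the labels. Models are given explicitly, and $n=|S|$ throughout.

For an enabled action tuple $\alpha$ of a coalition $\Gamma$, let $Post(s,\alpha)$ be the set of successors of $s$ under joint actions extending $\alpha$. A *history* is an element of $S^+$. A *play* is an infinite path along transitions, starting at any state. Each $\sim_i$ extends pointwise to sequences of equal length.

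### 2.2 Syntax and semantics

ATL\* state formulas are Boolean combinations of atoms and formulas $\langle\!\langle\Gamma\rangle\!\rangle\psi$, where $\psi$ is an LTL formula over state formulas. We write $[\![\Gamma]\!]\psi$ for $\neg\langle\!\langle\Gamma\rangle\!\rangle\neg\psi$. In ATL, $\psi$ is $X\theta$, $\theta U\theta'$ or $\theta R\theta'$ for state formulas $\theta,\theta'$.

A *strategy* of agent $i$ assigns an enabled action to each history and is constant on $\sim_i$-classes. For a joint strategy $\Sigma$ of $\Gamma$, the set $out(s,\Sigma)$ of *outcomes* consists of the plays from $s$ compatible with $\Sigma$. As in [1], $\langle\!\langle\Gamma\rangle\!\rangle\psi$ holds at $s$ if, for some $\Sigma$, every outcome from $s$ satisfies $\psi$. Nested state formulas are evaluated at states. We write $Sat(\theta)$ for the set of states satisfying $\theta$.

### 2.3 Sub-models

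**Definition 1.** A set of states is *$\Gamma$-clear* if it contains no distinct $s,s'$ with $s\sim_i s'$ for some $i\in\Gamma$. A sequence is $\Gamma$-clear if its set of states is. The model is *$\Gamma$-covered* if every play is $\Gamma$-clear. An instance $(M,\varphi)$ is *covered* if $M$ is $Ag(\varphi)$-covered, where $Ag(\varphi)$ is the set of agents named in $\varphi$.

Equivalently, $M$ is $\Gamma$-covered if no state can reach a different state that some member of $\Gamma$ confuses with it. This can be tested in polynomial time.

For $S^\star\subseteq S$, the *negative sub-model* redirects all transitions leaving $S^\star$ to a sink $s_\bot$ where no atom holds. The *positive sub-model* uses a sink $s_\top$ where every atom holds. They have perfect information for $\Gamma$ exactly when $S^\star$ is $\Gamma$-clear.

The procedure of [1] first makes $\varphi$ *positive*, by passing to negation normal form and replacing negated atoms with fresh ones. It then tries $Ag(\varphi)$-clear sets $S^\star$ one by one, as follows.

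1. Working bottom-up, compute the sets $Neg(\theta),Pos(\theta)\subseteq S^\star$ where each strategic subformula $\theta$ holds in the two sub-models. Inner strategic subformulas are treated as atoms.
2. Replace some strategic subformulas $\theta$ of $\varphi$ by atoms true on $Neg(\theta)$, and the remaining strategic operators by the path quantifier $A$. Return $\top$ if the result holds in $M$.
3. Do the same with $Pos(\theta)\cup(S\setminus S^\star)$ and the quantifier $E$. Return $\bot$ if the result fails.

The pseudocode in [1] leaves deleted states unlabelled in step 3. We include them because the soundness argument needs an over-approximation. Which subformulas are replaced will not matter.

## 3 Two-rover scenario

The environment lands two rovers at a site $(x,y)\in\{0,1\}^2$. Rover 1 observes $x$ and rover 2 observes $y$. At each step, each rover waits or plays a bit. If both wait, the state is unchanged. If they play bits with $a_1\oplus a_2=f(x,y)$, the play enters a visible sink $done$. Otherwise it enters a visible error sink.

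A play visits only one site, so the model is covered. Consider $\langle\!\langle1,2\rangle\!\rangle F\,done$.

For $f(x,y)=x\oplus y$ the formula is true. Every negative perfect-information sub-model misses this, since the environment can choose a deleted site.

For $f(x,y)=xy$ it is false. Given winning strategies, take the first time at which some rover plays a bit at some site. The two relations connect all four sites, so both rovers must then play bits at every site. Summing the four equations $a_1(x)\oplus a_2(y)=xy$ gives $0=1$. No positive perfect-information sub-model detects this, since fully informed rovers win.

In both cases $AF\,done$ is false and $EF\,done$ is true. The procedure of [1] is therefore inconclusive on both instances, while ours decides them.

## 4 Our procedure

We first describe what agents know about clear histories. We then solve games in which a play is cut when it stops being clear. Finally, we apply this to each subformula. In the first two phases $M$ is arbitrary, $\Gamma$ is fixed, and "clear" means $\Gamma$-clear.

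### 4.1 Phase 1: patterns

A *pattern* is a finite or infinite word $\pi$ over $[n]$ with $\pi_1=1$ and $\pi_{t+1}\le1+\max\pi_{\le t}$. Let $\Omega$ be the set of the $n!$ enumerations $w=w_1\dots w_n$ of $S$, and put
$$w[\pi]=w_{\pi_1}w_{\pi_2}\cdots .$$
Numbering states in order of first appearance shows that every sequence of states is $w[\pi]$ for a unique pattern $\pi$ and some $w\in\Omega$.

**Lemma 1.** *Let $h=w[\pi]$ and $h'=w'[\pi']$ be clear histories, let $k=\max\pi$, and let $i\in\Gamma$. Then $h\sim_i h'$ if and only if $\pi=\pi'$ and $w_{\le k}\sim_i w'_{\le k}$.*

*Proof.* Suppose $h\sim_i h'$. If $h_a=h_b$, then $h'_a\sim_i h_a=h_b\sim_i h'_b$, so $h'_a=h'_b$ because $h'$ is clear. By symmetry, the two histories have the same equalities between positions. Thus $\pi=\pi'$. For equal patterns the equivalence is immediate, since $\pi$ takes exactly the values $1,\dots,k$. ∎

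The *control* of a finite pattern is the pair $c=(k,j)$ of its largest and last letters. There are at most $n^2$ controls. The possible next letters are the $l\le\min(k+1,n)$, and letter $l$ leads to the control $c\cdot l=(\max(k,l),l)$.

A *rule* at $(k,j)$ assigns to each $w\in\Omega$ an action tuple $\rho(w)$ of $\Gamma$ enabled at $w_j$, subject to
$$w_{\le k}\sim_i w'_{\le k}\ \Longrightarrow\ \rho_i(w)=\rho_i(w')\qquad(i\in\Gamma).$$
A *plan* assigns to every finite pattern $\pi$ a rule $\rho^\pi$ at its control. It *corresponds* to a joint strategy $\Sigma$ if $\Sigma(w[\pi])=\rho^\pi(w)$ whenever $w[\pi]$ is clear.

**Lemma 2.** *Every joint strategy has a corresponding plan, and every plan has a corresponding joint strategy.*

*Proof.* Given $\Sigma$, put $\rho^\pi(w)=\Sigma(w[\pi])$. This is a rule because strategies respect indistinguishability.

Given a plan, consider a $\sim_i$-class of histories. If it has a clear member $w[\pi]$, let agent $i$ play $\rho_i^\pi(w)$ on the whole class. By Lemma 1 this does not depend on the choice of $w$ and $\pi$. On each other class, choose any enabled action. ∎

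### 4.2 Phase 2: cut plays

For a play $p$ and $*\in\{\bot,\top\}$, put $p^*=p$ if $p$ is clear. Otherwise put $p^*=u\,s_*^\omega$, where $u$ is the longest clear prefix of $p$. Thus a play is cut only when no perfect-information sub-model contains its history.

**Theorem 1.** *Given $M$, $\Gamma$, a state $s$, a sign $*$ and an LTL formula $\psi$, one can decide in 2EXPTIME whether some joint strategy $\Sigma$ satisfies $p^*\models\psi$ for all $p\in out(s,\Sigma)$.*

*Proof.* Consider a perfect-information game starting with the pattern $1$. In round $t$, Coordinator chooses a rule $\rho^t$ at the current control, and Adversary appends a letter. Coordinator's strategies are the plans.

Fix a run of this game, with infinite pattern $\pi$. Say that $w$ *survives to time $t$* if $w_1=s$, the history $w[\pi_{\le t}]$ is clear, and
$$w_{\pi_{r+1}}\in Post(w_{\pi_r},\rho^r(w))\qquad\text{for all }r<t.$$
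The *traces* of the run are:

- the words $w[\pi]$, where $w$ survives forever;
- the words $w[\pi_{\le t}]\,s_*^\omega$, where $w$ survives to time $t$ and appending some state of $Post(w_{\pi_t},\rho^t(w))$ makes the history non-clear.

Coordinator wins if every trace satisfies $\psi$.

Suppose her plan corresponds to $\Sigma$. By induction, $w$ survives to time $t$ exactly when $w[\pi_{\le t}]$ is a clear prefix of an outcome. Hence the traces of all runs following the plan are exactly the words $p^*$ with $p\in out(s,\Sigma)$. By Lemma 2, it suffices to solve this game.

Take a Büchi automaton for $\neg\psi$ with $2^{O(|\psi|)}$ states [19]. To recognise the runs that Coordinator loses, guess $w$, track the control, check survival, and simulate this automaton on $w[\pi]$. When a cut is possible and the simulated automaton accepts the continuation $s_*^\omega$, allow a jump to an accepting sink.

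This gives a Büchi automaton with $N=n!\,n^2\,2^{O(|\psi|)}$ states over a doubly exponential alphabet. It has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities [20]. A parity game with $v$ vertices and $e$ priorities can be solved in time $v^{O(e)}$ [25]. The total time is doubly exponential. ∎

### 4.3 The overall model checking procedure

We compute sets $Lo(\theta)$ and $Up(\theta)$ for each state subformula $\theta$. For a path formula $\psi$, let $\psi^-$ result from replacing each maximal strategic subformula $\chi$ by an atom true on $Lo(\chi)$. Define $\psi^+$ in the same way from $Up(\chi)$. The new atoms are false at $s_\bot$ and true at $s_\top$.

**Algorithm 1.**

1. Make $\varphi$ positive, and process its state subformulas bottom-up.
2. For atoms and constants, let both sets be the truth set. Treat $\wedge$ and $\vee$ by intersection and union.
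3. For $\theta=\langle\!\langle\Gamma\rangle\!\rangle\psi$, let $\mathcal Q_s$ stand for $\exists\Sigma\,\forall p\in out(s,\Sigma)$. For $\theta=[\![\Gamma]\!]\psi$, let it stand for $\forall\Sigma\,\exists p\in out(s,\Sigma)$. Cutting plays with respect to $\Gamma$, put
$$Lo(\theta)=\{s: s\models A\psi^-\ \text{ or }\ \mathcal Q_s\ p^\bot\models\psi^-\},$$
$$Up(\theta)=\{s: s\models E\psi^+\ \text{ and }\ \mathcal Q_s\ p^\top\models\psi^+\}.$$
4. Return $\top$ if $s_I\in Lo(\varphi)$, return $\bot$ if $s_I\notin Up(\varphi)$, and otherwise return "?".

### 4.4 Soundness and completeness

**Theorem 2.** *Algorithm 1 runs in 2EXPTIME. Moreover:*

1. *its verdicts are correct on every instance;*
2. *it gives a verdict on every covered instance;*
3. *it gives every verdict that the procedure of Section 2.3 gives.*

*Proof.* There are polynomially many CTL\* checks and calls to Theorem 1. For $[\![\Gamma]\!]$, we negate both the objective and the answer. This gives the time bound. In the rest of the proof we use that positive LTL formulas remain true when labels are added.

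(1) We show $Lo(\theta)\subseteq Sat(\theta)\subseteq Up(\theta)$ by induction. At each position, the labels of $p^\bot$, $p$ and $p^\top$ increase in that order. With the induction hypothesis, this gives
$$p^\bot\models\psi^-\Rightarrow p\models\psi^-\Rightarrow p\models\psi\Rightarrow p\models\psi^+\Rightarrow p^\top\models\psi^+ .$$
Both forms of $\mathcal Q_s$ preserve implications. Both hold if all plays from $s$ meet the condition, and fail if none does. The inclusions follow.

(2) On a covered instance no play is cut. The same induction gives $Lo=Sat=Up$.

(3) Fix an $Ag(\varphi)$-clear set $S^\star$. For $i\in Ag(\varphi)$, each $\sim_i$-class contains at most one history over $S^\star$. So, up to actions after the sink is reached, the strategies of $i$ in a sub-model are exactly the restrictions of its strategies in $M$. The outcomes of a restriction are the original outcomes, cut at their first exit from $S^\star$.

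That cut occurs no later than ours. Comparing labels as in (1), induction gives
$$Neg(\theta)\subseteq Lo(\theta),\qquad Up(\theta)\subseteq Pos(\theta)\cup(S\setminus S^\star).$$
A second induction handles the operators replaced by $A$ and $E$, using the corresponding clauses in step 3. It shows that the universal formula of Section 2.3 holds only within $Lo(\varphi)$, and that the existential formula holds throughout $Up(\varphi)$. ∎

## 5 Complexity on covered models

### 5.1 ATL: upper bounds

Let $M$ be $\Gamma$-covered. An until or release objective is described by disjoint sets $Good$ and $Bad$:

- for $\theta U\theta'$, take $Good=Sat(\theta')$ and $Bad=Sat(\neg\theta\wedge\neg\theta')$;
- for $\theta R\theta'$, take $Good=Sat(\theta\wedge\theta')$ and $Bad=Sat(\neg\theta')$.

The first visit to either set decides the play. Undecided plays are lost for until and won for release.

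Fix $s\notin Good\cup Bad$. The *shrinking game* has positions $(c,X)$, where $c$ is a control and $X\subseteq\Omega$. It starts at $((1,1),\{w:w_1=s\})$. At $(c,X)$ with $c=(k,j)$, Coordinator chooses a rule $\rho$ that is *safe for $X$*, meaning
$$Post(w_j,\rho(w))\cap Bad=\emptyset\qquad\text{for all }w\in X.$$
She loses if there is none. Adversary chooses a letter $l$, and the next position is
$$\bigl(c\cdot l,\ \{w\in X:w_l\in Post(w_j,\rho(w))\setminus Good\}\bigr).$$
For release, Coordinator wins if she never gets stuck. For until, she wins if the set becomes empty.

**Lemma 3.** *$\Gamma$ can enforce the objective from $s$ if and only if Coordinator wins the shrinking game.*

*Proof.* Take a plan and a corresponding strategy. All outcomes are clear. By induction, the set obtained after pattern $\pi$ consists of those $w$ for which $w[\pi]$ is an outcome prefix avoiding $Good$. So all the rules used are safe exactly when no outcome meets $Bad$ before $Good$.

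Since $\Omega$ is finite, the sets along an infinite pattern are all nonempty exactly when one $w$ belongs to them all. This means that an outcome with that pattern avoids $Good$ forever. Lemma 2 completes the proof. ∎

The game is monotone. If $Y\subseteq X$, a strategy that wins from $(c,X)$ can be copied from $(c,Y)$, and for until it wins no later.

The set may shrink exponentially many times. For until, we therefore introduce a *short game* with the same initial position. On arrival at $(c,X)$, the first applicable case is used.

1. If $X=\emptyset$, Coordinator wins.
2. If a set $Y_c$ has already been recorded for $c$, the game stops. Coordinator wins exactly when $X\ne Y_c$.
3. Adversary chooses and records a nonempty set $Y_c\subseteq X$. One round of the shrinking game is played from $(c,Y_c)$.

This game lasts at most $n^2$ rounds.

**Lemma 4.** *For until, the short game and the shrinking game have the same winner.*

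*Proof.* Suppose Coordinator wins the shrinking game. That game has finitely many positions. So each winning position has a finite *rank*, the least number of rounds in which she can force the empty set. In the short game, let her always choose a rule that decreases the rank. Adversary's choices of subsets cannot increase it, by monotonicity. She therefore never returns to a recorded position $(c,Y_c)$, and she wins.

Suppose instead that she does not win the shrinking game, and call positions from which she does not win it *losing*. At a losing position $(c,X)$, Adversary records an inclusion-minimal $Y_c\subseteq X$ such that $(c,Y_c)$ is losing. This set is nonempty. After any safe rule, he chooses a letter leading to another losing position. If control $c$ recurs, it does so at a losing position $(c,X')$ with $X'\subseteq Y_c$. Minimality gives $X'=Y_c$, so he wins. ∎

**Lemma 5.** *For release, Coordinator wins the shrinking game if and only if she can keep choosing safe rules until a control repeats.*

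*Proof.* Necessity is clear. For sufficiency, take a finite strategy tree that stops at the first repetition. At each leaf, the set is contained in the set at the ancestor with the same control. On reaching a leaf, she continues as from that ancestor. The actual set is always contained in the set at her current node, so every rule she uses is safe. ∎

**Theorem 3.** *ATL model checking on covered instances is in AEXP(poly). For formulas $\langle\!\langle\Gamma\rangle\!\rangle G\,q$, it is in NEXPTIME.*

*Proof.* Rules and subsets of $\Omega$ have exponential size, and moves can be checked in exponential time. An alternating machine plays the short game with $O(n^2)$ alternations, which handles until. For release, the tree in Lemma 5 has depth at most $n^2$ and branching at most $n$. It can be guessed and checked in exponential time. The next operator needs only an inspection of $\delta$.

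Finally, AEXP(poly) is closed under complement, and hence under polynomial-time Turing reductions: guess all oracle answers, then universally choose one to verify. Bottom-up labelling therefore stays in the class. ∎

### 5.2 ATL: lower bounds

Consider sentences
$$Q_1f_1\cdots Q_rf_r\ \forall x\in\{0,1\}^m\quad\theta\bigl(x,f_1(x|I_1),\dots,f_r(x|I_r)\bigr).\tag{1}$$
Here $Q_t\in\{\exists,\forall\}$, $I_t\subseteq[m]$, each $f_t$ ranges over functions $\{0,1\}^{I_t}\to\{0,1\}$, and $\theta$ is propositional. Their truth problem is AEXP(poly)-complete [17, Theorem 3.11]. It is NEXPTIME-complete when every $Q_t$ is existential [16; 17, Proposition 3.2].

We may assume that $m,r\ge1$ and that $\theta$ is a nonempty conjunction of non-tautological clauses. To obtain this form, add an innermost existential function of all of $x$ for each subformula of $\theta$.

**Theorem 4.** *On covered instances with three agents, checking $\langle\!\langle1,2\rangle\!\rangle F\,win$ is AEXP(poly)-hard, and checking $\langle\!\langle1,2\rangle\!\rangle G\,safe$ is NEXPTIME-hard.*

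*Proof.* Write assignments to the arguments of $\theta$ as $z\in\{0,1\}^{m+r}$. Say that $z$ *agrees* with $f_t$ if $z_{m+t}=f_t(z|I_t)$. Let $Z_0$ be the set of assignments falsifying $\theta$, and let $Z_t$ consist of the members of $Z_{t-1}$ that agree with $f_t$. Then $\forall x\,\theta$ holds exactly when $Z_r=\emptyset$.

The model has agents 1 and 2 and a fully informed environment. There are two visible sinks, $win$ and $lose$. The atom $win$ holds only at the first, and $safe$ fails only at the second. Both agents see which of the following phases is in progress.

*Dealing.* The environment chooses a clause and a *type* $\tau\in[m+r]$. It then chooses, one bit per step, an assignment $z$ falsifying that clause. The state stores the clause, $\tau$, the position, the current bit, and $z_\tau$ once it has been dealt.

Agent 1 sees the position and the current bit. Agent 2 sees the position and $\tau$. If $\tau=m+t$ with $Q_t=\exists$, agent 2 also sees the bits at positions in $I_t$.

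*Stages.* The remaining states are $(t,b,\tau,v)$, where $t\in[r]$, $b$ is a bit and $v=z_\tau$. Agent 1 sees $(t,b)$, and agent 2 sees $(t,b,\tau)$. Dealing leads to $(1,0,\tau,v)$. To *advance* is to move to $(t+1,0,\tau,v)$, or to $lose$ if $t=r$.

If $Q_t=\exists$, agent 1 plays $stay$ or $quit$, and agent 2 plays a bit $g$. On $stay$, the play advances. On $quit$, it enters $lose$ if $\tau=m+t$ and $g=v$, and enters $win$ otherwise.

If $Q_t=\forall$, agent 1 plays $next$, $stay$, $quit_0$ or $quit_1$. Agent 2 plays $next$ or a bit $g$, and the environment plays a bit $b'$. The first applicable case determines the transition.

- (a) If both agents play $next$, advance. If exactly one does, enter $lose$.
- (b) On $quit_a$, enter $lose$ if $\tau\in I_t$ and $g\ne v$, or if $\tau=m+t$ and $a\ne v$.
- (c) On $quit_a$ with $a\ne b'$, enter $win$.
- (d) Otherwise, move to $(t,b',\tau,v)$.

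The model has polynomial size. On any one play, distinct dealing states differ in position, and distinct stage states differ in $(t,b)$. Both agents see these differences, so the model is covered.

*Suppose (1) is true.* The agents build the same functions $f_1,f_2,\dots$, following a fixed winning strategy for the existential quantifiers.

At an existential stage, both compute $f_t$ from the earlier functions. Agent 1 quits exactly when $z$ disagrees with $f_t$. Agent 2 plays $f_t(z|I_t)$ when $\tau=m+t$. Thus quitting leads to $win$.

At a universal stage, they spend one step on each $y\in\{0,1\}^{I_t}$, in a fixed order. Agent 2 plays $y_\tau$ if $\tau\in I_t$, and $0$ otherwise. Agent 1 plays $quit_{z_{m+t}}$ if $z|I_t=y$, and $stay$ otherwise. Case (b) never sends the play to $lose$. If the play continues, both agents see $b'$ and set $f_t(y)=b'$. After the last $y$, both play $next$.

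Every stage is finite, and a play advances from stage $t$ only if $z$ agrees with $f_t$. Advancing from stage $r$ would give $z\in Z_r=\emptyset$. So every outcome reaches $win$.

*Suppose (1) is false*, and assume that the agents have winning strategies. For each $z\in Z_0$, fix a clause that it falsifies. We maintain the following invariant on entering stage $t$.

> Functions $f_1,\dots,f_{t-1}$ have been chosen that make the rest of (1) false. There is a single sequence of visible stage–bit pairs that occurs in an outcome after the deal $(z,\tau)$, for every $z\in Z_{t-1}$ and every $\tau$.

Among these histories, agent 1's action depends only on $z$. For $\tau\le m$, agent 2's action depends only on $\tau$.

At an existential stage, let $f_t(y)$ be agent 2's bit when $\tau=m+t$ and $z|I_t=y$. Choose it arbitrarily if no such history occurs. The rest of the sentence remains false. For $z\in Z_t$, agent 1 cannot quit, because that would lose in type $m+t$. All histories with $z\in Z_t$ therefore advance.

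At a universal stage, choose $f_t$ keeping the rest false. Then $Z_t\ne\emptyset$, and we follow only histories with $z\in Z_t$. If agent 2 plays $next$ in type 1, case (a) forces agent 1 to play $next$ for every such $z$. This in turn forces agent 2 to do so in every type, and all the histories advance.

Otherwise, the same argument shows that nobody plays $next$ in any of them. Agent 2's bits in the types $\tau\in I_t$ define a vector $y$. Let the environment play $b'=f_t(y)$. If agent 1 plays $quit_a$ for some $z\in Z_t$, avoiding loss in all types requires $z|I_t=y$ and $a=z_{m+t}$. Then $a=f_t(y)=b'$. Hence case (d) applies to every history we follow, and we repeat the argument. This cannot go on forever, since all outcomes must reach $win$. So the histories eventually advance together.

After stage $r$ we have $Z_r\ne\emptyset$, and some outcome enters $lose$. This is a contradiction.

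If all quantifiers are existential, every play reaches a sink. The objectives $F\,win$ and $G\,safe$ then coincide, which proves the second claim. ∎

### 5.3 ATL\*

Under perfect information, a fixed ATL\* formula can be checked in time polynomial in the model [2]. On covered models, the doubly exponential dependence on the model is necessary.

**Theorem 5.** *ATL\* model checking on covered instances is 2EXPTIME-complete. Hardness holds with three agents and one fixed formula $\langle\!\langle1,2\rangle\!\rangle\psi$, where $\psi$ is in LTL.*

*Proof.* Membership follows from Theorem 2. By [21] and padding, fix an alternating machine with a 2EXPTIME-complete language that uses at most $2^m$ cells on inputs of length $m$ and halts on every branch. Give every configuration two successors, with halting configurations repeating. Configurations are words over a fixed alphabet. Each successor symbol is determined by the choice of successor and the old symbols in the same and adjacent cells.

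*The model.* The environment first chooses $\tau\in\{0,\dots,m\}$. The play then spells, letter by letter, blocks
$$(y_1,x_1)\cdots(y_m,x_m)\ \gamma\ (a,b),$$
where $\gamma$ is a configuration symbol and all other entries are bits. The environment chooses every $b$, and the bits $x_i$ of the first block. Agent 1 chooses everything else. Whenever agent 1 chooses $y_i$, $\gamma$ or $a$, agent 2 must simultaneously name the same value. Otherwise the play enters a visible losing sink. In the first $m$ blocks, only the corresponding symbol of the initial configuration is enabled as $\gamma$.

A state stores $\tau$, the current letter, its position in the block, and the block number capped at $m+1$. Agent 1 sees everything except $\tau$. Agent 2 sees the same, but with $x_\tau$ flipped when $\tau>0$. For fixed $\tau$, each agent's observation determines the state. The model is therefore covered, and it has polynomial size.

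*The formula.* Atoms record the letter, whether it is at address position $\tau$, whether the block number exceeds $m$, and the losing sink. A *row* begins at each block with $y=0^m$. The objective states:

1. The losing sink is avoided, and the first block has $y=0^m$.
2. If $\tau>0$, then from each block to the next $x_\tau$ is unchanged, and $y_\tau$ changes exactly when $y_1,\dots,y_{\tau-1}$ are all 1.
3. The symbols after the first $m$ in the first row are blank, and an accepting machine state eventually appears.
4. For each block with $y=x$, the next block with $y=x$ carries the correct successor symbol. The successor is selected in the last block of the earlier row: by $a$ if that row contains an existential state, and by $b$ otherwise.

These are first-order properties of a word over a fixed alphabet, independent of the input. By Kamp's theorem [22], they are expressed by a fixed LTL formula $\psi$.

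*Correctness.* If the machine accepts, both agents write the counter $y$ and the computation given by a fixed accepting strategy. Both see the bits $b$ needed to do so. Agent 1 also copies $x$ from block to block. This enforces $\psi$.

Conversely, take winning strategies and fix the sequence of bits $b$. There is one outcome for each initial $x$ and each $\tau$. Agent 1 does not see $\tau$ and no outcome enters the sink, so the spelled word is independent of $\tau$. Condition 2, for all $\tau$, shows that $y$ counts modulo $2^m$ and $x$ is constant.

We claim that, after erasing the bits $x_i$, the word is also independent of $x$. Suppose this holds up to some position, and let $x'$ differ from $x$ only in bit $i$. Up to that position, agent 2 cannot distinguish the outcome for $(x,\tau=i)$ from that for $(x',\tau=0)$. It names the same next value in both, and agent 1 must match it in both. Single-bit changes connect all values of $x$, so the claim follows by induction.

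Condition 4, for all $x$, now checks every cell of one common sequence of rows. These rows form an accepting computation. Its existential choices depend only on earlier bits $b$, and those bits were arbitrary. So the machine accepts. ∎

## 6 Changing sub-model

A single change of sub-model is enough for undecidability. We adapt consensus games [18], splitting each rewriting step into four comparisons so that each comparison needs only one change.

**Theorem 6.** *Checking $\langle\!\langle1,2\rangle\!\rangle G\,safe$ is undecidable on three-agent models in which every play is the concatenation of at most two $\{1,2\}$-clear sequences.*

*Proof.* Take a deterministic Turing machine with a one-way infinite tape whose head moves at every step. Assume that it can halt only in state $q_f$, on the first cell of an erased tape. Attach the machine state to the scanned symbol. Transitions then become rewriting rules $ab\to cd$, where $a\ne b$ and $c\ne d$ because exactly one letter on each side carries the head.

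Let $\equiv$ be the equivalence on words generated by these rules. With $B$ the blank symbol, put $start_k=(q_0,B)B^k$ and $end_k=(q_f,B)B^k$.

The machine halts on blank tape exactly when $start_k\equiv end_k$ for some $k$. This is Post's argument [24]. Rewriting is deterministic on words with one head, and $end_k$ has no successor. So the set of words that rewrite to $end_k$ is closed under steps in both directions.

Introduce a barred copy of the alphabet, and letters $R_1,R_2$ for each rule $R$. The environment chooses one of the following branches and spells a pair of words in it, followed by $(\#,\#)$. The words $u,v$ and the number $k$ are arbitrary.

| Branch | Agent 1 sees | Agent 2 sees |
|---|---|---|
| Split | $uv$ | $u\bar v$ |
| One for each rule $R$ and side $ab$ of $R$ | $uR_1R_2\bar v$ | $u\bar a\bar b\bar v$ |
| Start | $start_k$ | $start_k$ |
| End | $end_k$ | $end_k$ |

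A state stores the branch and the current pair of letters, which suffices to determine the possible next pairs. Each agent sees only its own letter. At $\#$, both agents name a bit. The bits must agree, must be 0 in branch Start, and must be 1 in branch End. The play then enters a visible sink recording whether they complied. Only the failure sink is unsafe.

Divide a Split play after $u$, and a rule play after $R_2$. In each resulting piece, either agent's letter determines the state; for rule plays this uses $a\ne b$. All other plays, including those that never reach the dividing point, are clear.

Suppose the agents win, and let $F_1,F_2$ give their answers as functions of their words. For a rule $R:ab\to cd$,
$$F_1(uabv)=F_2(u\bar a\bar b\bar v)=F_1(uR_1R_2\bar v)=F_2(u\bar c\bar d\bar v)=F_1(ucdv).$$
Thus $F_1$ is constant on $\equiv$-classes. It separates $start_k$ from $end_k$ for every $k$, so the machine does not halt.

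Conversely, suppose it does not halt. Each agent removes the bars and replaces $R_1R_2$, if present, by either side of $R$. It answers 1 exactly when the result is equivalent to some $end_k$. The two results are always equivalent, so these strategies win. ∎

For ATL, changes are harmless when they pass through a state that everyone recognises. Call a state *$\Gamma$-public* if its $\sim_i$-class is a singleton for all $i\in\Gamma$. The next result applies, for example, when the rovers of Section 3 return to the initial state and repeat their mission.

**Theorem 7.** *ATL model checking is AEXP(poly)-complete on instances where, for each coalition $\Gamma$ of the formula, every finite path avoiding $\Gamma$-public states is $\Gamma$-clear.*

*Proof.* Hardness follows from Theorem 4. For membership, fix an until or release objective. Call states outside $Good\cup Bad$ *undecided*, and let $P$ be the set of undecided public states.

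For $T\subseteq P$, redirect transitions into $Good\cup T$ to a new visible winning sink. Redirect transitions into $Bad\cup(P\setminus T)$ to a new visible losing sink. The resulting model $M_T$ is $\Gamma$-covered. Let $H(T)$ be the set of undecided states from which $\Gamma$ wins in $M_T$, with plays that avoid both sinks lost for until and won for release.

The map $T\mapsto H(T)\cap P$ is monotone. Let $T^*$ be its least fixed point for until and its greatest fixed point for release. We claim that $H(T^*)$ is the set $W$ of undecided winning states of $M$.

The continuation of a winning strategy after an undecided outcome prefix is again a winning strategy. Hence $W\subseteq H(W\cap P)$. For release, this gives $W\cap P\subseteq T^*$ and so $W\subseteq H(T^*)$. For until, König's lemma bounds the time that a winning strategy takes. Undecided public states reached later have smaller bounds, so induction on the bound gives $W\subseteq H(T^*)$.

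Conversely, from $H(T^*)$, use a winning strategy of $M_{T^*}$ and restart at each visit to $P$. Every member of $\Gamma$ recognises these visits, so the restarts respect indistinguishability. For release, always restart with a winning strategy of $M_{T^*}$. For until, restart with the strategy that first put the current state into the fixed-point iteration. The iteration index then decreases at every subsequent restart, so the play reaches $Good$.

Computing $H(T^*)$ takes polynomially many calls to the algorithm of Theorem 3. The closure property used there completes the proof. ∎

## 7 Conclusions and Future work

The perfect-information sub-models of an iCGS can be analysed jointly in 2EXPTIME. When they cover the plays, this gives an exact procedure, with matching bounds for safety, ATL and ATL\*. Allowing one unrestricted change of sub-model restores undecidability, while changes through public states leave the complexity of ATL unchanged.

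We have not implemented the procedure. A practical version would need a symbolic representation of the sets of enumerations. It also remains to be seen whether patterns give a decision procedure for Strategy Logic on covered models.
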